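# Sharp Bounds on the Integrality Gap for Matchings in Partitioned Hypergraphs

Claude

*Autonomous unpublished manuscript*

We study the standard LP-relaxation of the maximum weight matching problem in partitioned hypergraphs with parts of size at most $d$. We lower the known bound $2\sqrt d$ on its integrality gap to $\sqrt{2d+5/4}-1/2$. Neither the factor $\sqrt2$ nor the additive constant $-1/2$ can be improved in a bound valid for all large $d$. We also determine the worst-case gap exactly for infinitely many $d$.

## 1 Introduction

Finding a maximum weight matching in a hypergraph is $\mathscr{NP}$-hard, and the standard LP-relaxation can be arbitrarily far from the optimum. The situation is better for partitioned hypergraphs, which arise in the hypergraph assignment problem [6]. Let $\gamma(d)$ be the worst-case integrality gap for parts of size at most $d$. Beckenbach and Borndörfer [5] proved $\gamma(d)\le 2\sqrt d$, and they argued from the hardness of set packing that the exponent of $d$ cannot be lowered. We are not aware of a later improvement.

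In this article we prove that
$$\gamma(d)\,(\gamma(d)+1)\le 2d+1 \quad\text{for all } d,$$
and that the left-hand side equals $2d$ for infinitely many $d$. Moreover, $\gamma(d)=(1+o(1))\sqrt{2d}$ as $d\to\infty$. All upper bounds come with polynomial time algorithms. The exact values we obtain include $\gamma(2)=3/2$ and $\gamma(q(q+1)/2)=q$ for every odd prime power $q$. Finally, for odd $q\geq 3$ and parts of size at most $q(q+1)/2$, we show that an instance with gap $q$ exists if and only if there is a projective plane of order $q$.

## 2 Definitions

We first fix the notation. All hypergraphs are finite and have nonempty hyperedges. We write $\delta(v)$ for the set of hyperedges containing the vertex $v$, and $N[e]$ for the set of hyperedges intersecting $e$, including $e$ itself. The incidence vector of a set $S$ is $\chi_S$, and $x(S)=\sum_{s\in S}x_s$.

**Definition.** A *fractional matching* of a hypergraph $H$ with hyperedge set $E$ is a point of the polytope
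$$\mathrm P^{\mathrm{LP}}_M(H)=\{x\in\mathbb R^E_{\ge0} : x(\delta(v))\le1 \text{ for all vertices } v\}.$$
We call $x(\delta(v))$ the *load* of $v$, and we call $v$ *tight* if its load is one. For weights $w\in\mathbb R^E_{\geq0}$, let $\nu(H,w)$ be the maximum weight of a matching, and let $\nu^*(H,w)$ be the maximum of $w^Tx$ over $\mathrm P^{\mathrm{LP}}_M(H)$.

The following class is the one considered in [5, 6].

**Definition.** Let $H=(V\cup W,E)$, where $V$ and $W$ are disjoint and of equal size, and $|e\cap V|=|e\cap W|$ for all $e\in E$. We call $H$ *partitioned with parts of size at most $d$* if $V$ and $W$ can be partitioned into sets of size at most $d$, the *parts*, such that every hyperedge lies in the union of one part of $V$ and one part of $W$.

All hyperedges of such a hypergraph have even size, and the class is closed under deleting hyperedges.

**Definition.** The *integrality gap* of a pair $(H,w)$ with $\nu(H,w)>0$ is $\nu^*(H,w)/\nu(H,w)$. For an integer $d\ge1$, let $\gamma(d)$ be the supremum of this ratio over all partitioned hypergraphs with parts of size at most $d$ and all nonnegative weights.

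The function $\gamma$ is nondecreasing.

## 3 Integrality Gap

For $k$-uniform hypergraphs, Füredi, Kahn, and Seymour [10] bounded the integrality gap by $k-1+\frac1k$. Chan and Lau [7] made this algorithmic with the local ratio method [4], and the bound $2\sqrt d$ in [5] is obtained by the same method.

For hyperedges of different sizes, it was conjectured in [10] that for every fractional matching $x$ some matching has weight at least $\sum_e w_ex_e/(|e|-1+\frac1{|e|})$. Anegg, Angelidakis, and Zenklusen [1] proved this with the divisor $|e|-(|e|-1)x_e$. Bansal and Harris [3] obtained the divisor $|e|-|e|/(|e|^2+|e|-1)$ by attaching a discount factor to each hyperedge in the local ratio method.

We combine two roundings, one favouring small hyperedges and one favouring large hyperedges. For the first we need a divisor close to $|e|-1$ when $|e|$ is close to $\sqrt{2d}$, which the bounds just quoted do not provide. We use the framework of [3] with discount factors that are linear in $|e|$. The resulting Lemma 3 would also follow from the conjecture in [10], but it has a short direct proof.

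For a real number $t>0$ put
$$h_e:=\frac{2t+1-|e|}{t^2+1}.$$

**Lemma 1.** *Let $H$ be a hypergraph with $E\neq\emptyset$ and $h_e\ge0$ for all $e\in E$. Let $x>0$ be an extreme point of $\mathrm P_M^{\mathrm{LP}}(H)$, and put $z_e:=h_ex_e$. Then $z(N[e^*])\le1$ for some hyperedge $e^*$.*

*Proof.* As $x$ is a positive extreme point, at least $|E|$ vertices are tight. This gives the standard inequality (see [10, 1])
$$\sum_{e\in E}|e|x_e=\sum_v x(\delta(v))\ge|E|. \tag{1}$$
For every hyperedge $e$ we have $z(N[e])\le\sum_{v\in e}z(\delta(v))-(|e|-1)z_e$. We multiply by $x_e$, sum over $e$, and use $x(\delta(v))\le1$:
$$
\begin{aligned}
\sum_e x_e\,z(N[e])&\le\sum_v x(\delta(v))\,z(\delta(v))-\sum_e(|e|-1)x_ez_e\\
&\le\sum_e x_e\big(h_e+(|e|-1)h_e(1-x_e)\big).
\end{aligned}
$$
Now $x_e\le 1$ and $(t^2+1)(|e|-1)h_e=(|e|-1)\big(2t-(|e|-1)\big)\le t^2$. Hence
$$
\begin{aligned}
(t^2+1)\sum_e x_e\big(1-z(N[e])\big)&\ge\sum_e x_e\big(t^2+1-(2t+1-|e|)-t^2(1-x_e)\big)\\
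&=\sum_e(tx_e-1)^2+\sum_e(|e|x_e-1).
\end{aligned}
$$
The right-hand side is nonnegative by (1), so $z(N[e])\le 1$ for some $e$. □

Next we record the usual local ratio step [4, 7, 3], which we use three times.

**Lemma 2.** *Let $w,z\in\mathbb R^E_{\ge0}$, let $e^*$ be a hyperedge with $z(N[e^*])\le1$, and put $w':=w-w_{e^*}\chi_{N[e^*]}$. For every matching $M'$ there is a matching $M$ with*
$$w(M)-w^Tz\ \ge\ w'(M')-(w')^Tz .$$

*Proof.* Let $M:=M'\cup\{e^*\}$ if this is a matching, and $M:=M'$ otherwise. Then $M$ meets $N[e^*]$, and $w'(M)=w'(M')$ because $w'_{e^*}=0$. Thus $w(M)\ge w'(M')+w_{e^*}$. On the other hand, $w^Tz=(w')^Tz+w_{e^*}z(N[e^*])\le (w')^Tz+w_{e^*}$. □

This gives the first rounding, which works in every hypergraph.

**Lemma 3.** *For every hypergraph, all weights $w\ge0$, every fractional matching $x$, and every $t>0$, there is a matching $M$ with*
$$(t^2+1)\,w(M)\ \ge\ \sum_{e\in E}(2t+1-|e|)\,w_ex_e. \tag{2}$$

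*Proof.* We use induction on $|E|$. The following three operations do not decrease the right-hand side of (2). First, delete all hyperedges with $h_e\le0$ or $w_e=0$. Second, replace $x$ by an extreme point of the remaining polytope for which the right-hand side is at least as large. Third, delete all hyperedges with $x_e=0$.

If no hyperedge is left, take $M=\emptyset$. Otherwise $x$ is a positive extreme point. Choose $z$ and $e^*$ as in Lemma 1, and $w'$ as in Lemma 2. The hyperedges with $w'_e>0$ do not include $e^*$, so by induction they contain a matching $M'$ with
$$w'(M')\ge\sum_{e:\,w'_e>0}w'_ez_e\ge (w')^Tz .$$
Lemma 2 yields a matching $M$ with $w(M)\ge w^Tz$, which is (2). □

The second rounding uses the parts. In [5], the total load of a part serves to bound $x(N[e])$. We use it instead to obtain a fractional matching in a bipartite graph.

**Lemma 4.** *Let $H$ be partitioned with parts of size at most $d$. For all weights $w\ge0$ and every fractional matching $x$ there is a matching $M$ with*
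$$2d\,w(M)\ \ge\ \sum_{e\in E}|e|\,w_ex_e. \tag{3}$$

*Proof.* Let $G$ be the bipartite multigraph whose nodes are the parts, and in which each hyperedge $e$ is an edge between the two parts that it meets. Put $y_e:=|e|x_e/(2d)$. For every part $P$,
$$\sum_{e:\,e\cap P\ne\emptyset}y_e=\frac1d\sum_e|e\cap P|\,x_e=\frac1d\sum_{v\in P}x(\delta(v))\le1 .$$
So $y$ is a fractional matching of $G$. As $G$ is bipartite, it has a matching $M$ with $w(M)\ge w^Ty$. Hyperedges without a common part are disjoint, so $M$ is a matching of $H$. □

The sizes of the hyperedges cancel when we add (2) and (3). This gives our main result.

**Theorem 5.** *For every $d\geq1$,*
$$\gamma(d)\ \le\ \alpha:=\sqrt{2d+\tfrac54}-\tfrac12 .$$
*Equivalently, $\gamma(d)(\gamma(d)+1)\le2d+1$.*

*Proof.* Let $x$ be an optimal fractional matching. Apply Lemma 3 with $t=\alpha$ and Lemma 4, and let $M$ be the heavier of the two matchings. Then
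$$(\alpha^2+1+2d)\,w(M)\ \ge\ (2\alpha+1)\,w^Tx .$$
Since $\alpha^2+\alpha=2d+1$, the factor on the left equals $\alpha(2\alpha+1)$. Thus $w^Tx\le\alpha\, w(M)$. □

In particular, $\gamma(d)<\sqrt{2d}$ for all $d$. For many $d$ we can do slightly better, because the hyperedges have even size.

**Theorem 6.** *For all integers $d\ge 1$ and $k\ge0$,*
$$\gamma(d)\le\max\Big\{2k,\ \frac d{k+1}\Big\}.$$
*Furthermore, $\gamma(2)\le\frac32$.*

*Proof.* Let $\beta$ be the maximum above. We show by induction on $|E|$ that for all $w\ge0$ and every fractional matching $x$ there is a matching $M$ with $\beta\,w(M)\ge w^Tx$.

1. Case: Some hyperedge $e^*$ has size at most $2k$. Then $x(N[e^*])\le2k\le\beta$, so Lemma 2 applies with $z=x/\beta$. By induction, the hyperedges with $w'_e>0$ contain a matching $M'$ with $w'(M')\ge (w')^Tz$. Lemma 2 gives the required $M$.

2. Case: All hyperedges have size at least $2k+2$. Then (3) gives a matching with $d\,w(M)\ge(k+1)\,w^Tx$.

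Now let $d=2$. Write $w^Tx=a+b$, where $a$ and $b$ are the contributions of the hyperedges of size two and four, respectively. The hyperedges of size two form a bipartite graph, so $\nu(H,w)\ge a$. By (3), $\nu(H,w)\ge a/2+b$. Therefore $\frac32\nu(H,w)\ge a+b$. □

For rational weights, the matchings in Theorems 5 and 6 can be found in polynomial time. Lemma 4 is one bipartite matching computation. Each recursion has depth at most $|E|$, and the positive weights only decrease and keep their common denominator. In Lemma 3, the extreme point is reached by moving along rational directions in which the objective does not decrease. Hence $\alpha$ enters only through the signs of numbers $a+b\alpha$ with rational $a,b$, and these can be computed exactly.

We turn to lower bounds. Truncated projective planes are the standard examples for $k$-partite hypergraphs, see [10, 7]. Dividing their vertex classes evenly between $V$ and $W$ shows that Theorem 6 is attained infinitely often.

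**Theorem 7.** *The following values are exact.*

1. *$\gamma\big(q(q+1)/2\big)=q$ for every odd prime power $q$.*
2. *$\gamma\big(q(q+2)/2\big)=q$ for every power of two $q\ge2$.*
3. *$\gamma(2)=\frac32$, $\gamma(5)=\frac52$, and $\gamma(13)=\frac{13}3$.*

*Proof.* The upper bounds follow from Theorem 6. Take $k=(q-1)/2$ in the first item, $k=q/2$ in the second, $k=1$ for $d=5$, and $k=2$ for $d=13$.

For the lower bounds we use unit weights and pairwise intersecting hyperedges, so that $\nu=1$.

Let $q$ be a prime power. Take the $q+1$ vertex classes $\{i\}\times\mathbb F_q$ with $i\in\mathbb F_q\cup\{\infty\}$, and the $q^2$ hyperedges
$$e_{a,b}:=\{(i,ai+b):i\in\mathbb F_q\}\cup\{(\infty,a)\},\qquad a,b\in\mathbb F_q .$$
Any two of them intersect, and every vertex lies in $q$ of them. So $x\equiv1/q$ is a fractional matching of value $q$. If $q$ is even, add one more class $\{\infty'\}\times\mathbb F_q$, and add the vertex $(\infty',a)$ to $e_{a,b}$. In both cases the number of classes is now even. Put half of them into $V$ and the others into $W$, and regard $V$ and $W$ as single parts. Their size is $q(q+1)/2$ for odd $q$ and $q(q+2)/2$ for even $q$.

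For $d=2$, take the parts $\{a_1,a_2\},\{a_3\}$ in $V$ and $\{b_1,b_2\},\{b_3\}$ in $W$. The hyperedges $\{a_1,b_3\}$, $\{a_2,b_3\}$, and $\{a_1,a_2,b_1,b_2\}$ intersect pairwise, and $x\equiv\frac12$ is feasible.

For $d=5$ let $B=\{0,1\}$ and $B'=\{0,2\}$. For $d=13$ let $B=\{0,1,4\}$ and $B'=\{0,2,7\}$. Let $V$ and $W$ be two copies of $\mathbb Z_d$. For each $i\in\mathbb Z_d$, form a hyperedge from $i+B\subseteq V$ and $i+B'\subseteq W$. Every nonzero residue is a difference of two elements of $B$ or of two elements of $B'$, so these hyperedges intersect pairwise. The vector $x\equiv1/|B|$ is feasible and has value $d/|B|$. □

It follows that both constants in Theorem 5 are best possible.

**Corollary 8.** *We have $\gamma(d)\ge\sqrt{2d}-\mathscr O(d^{0.2625})$, and hence $\gamma(d)/\sqrt d\to\sqrt2$. Furthermore,*
$$\limsup_{d\to\infty}\big(\gamma(d)-\sqrt{2d}\big)=-\tfrac12 .$$

*Proof.* Put $y:=\sqrt{2d+1/4}-1/2$, so that $y(y+1)=2d$. Baker, Harman, and Pintz [2] proved that $[y-y^{0.525},y]$ contains a prime $q$ for all sufficiently large $y$. Then $q(q+1)/2\le d$, and Theorem 7 gives $\gamma(d)\ge q\geq y-y^{0.525}$. Moreover, $\gamma(d)=y$ whenever $y$ is an odd prime. Together with Theorem 5, this proves all claims. □

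We do not know whether $2d+1$ can be replaced by $2d$ in Theorem 5 for every $d$.

## 4 Extremal Hypergraphs

We close by showing that the projective plane in the first item of Theorem 7 cannot be avoided. The proof first reduces to unit weights and pairwise intersecting hyperedges. Such hypergraphs with large fractional matching number were studied by Füredi [8, 9]. We follow his idea of comparing the degrees of the tight vertices with the rank of the incidence matrix.

**Theorem 9.** *Let $q\ge3$ be odd and $d=q(q+1)/2$. There is a weighted partitioned hypergraph with parts of size at most $d$ and integrality gap exactly $q$ if and only if there is a projective plane of order $q$.*

*Proof.* Given a plane, delete a point $p$. Use the lines through $p$ as vertex classes and the other lines as hyperedges, and continue as in Theorem 7.

For the converse put $r:=q+1$ and $k:=r/2$, so that $d=kq$. By Theorem 6, no instance has gap larger than $q$. Choose $(H,w)$ with gap $q$ and with as few hyperedges as possible, and let $x$ be an optimal extreme point. Then $w>0$ and $x>0$, since otherwise we could delete a hyperedge without changing $\nu^*$ or increasing $\nu$.

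*Step 1: If $x(N[e^*])\le q$ for some $e^*$, then $N[e^*]=E$, $x(E)=q$, and any two hyperedges intersect.*

Define $w'$ as in Lemma 2, and suppose that it has a positive entry. By minimality, the hyperedges with $w'_e>0$ form an instance with gap less than $q$. So they contain a matching $M'$ with $q\,w'(M')>(w')^Tx$. Lemma 2 with $z=x/q$ gives a matching $M$ with $q\,w(M)>w^Tx$, a contradiction.

Hence $w'\le0$. As $w>0$, this means that $N[e^*]=E$ and that $w_e\le w_{e^*}$ for all $e$. Therefore
$$q\,w_{e^*}\le q\,\nu(H,w)=w^Tx\le w_{e^*}\,x(E)\le q\,w_{e^*}.$$
Equality holds throughout. So $x(E)=q$, all weights are equal, and no matching contains two hyperedges.

*Step 2: $H$ is $r$-uniform, any two hyperedges intersect, and $x(E)=q$.*

A hyperedge $e$ of size at most $r-2$ would have $x(N[e])<q$, which Step 1 excludes. So all sizes are at least $r$. Lemma 4 gives
$$2d\,\nu(H,w)\ge\sum_e|e|w_ex_e\ge r\,w^Tx=2d\,\nu(H,w),$$
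and hence all sizes equal $r$. In particular,
$$x(N[e])\le\sum_{v\in e}x(\delta(v))-qx_e\le r-qx_e\qquad\text{for all } e\in E. \tag{4}$$

From now on we discard isolated vertices, so that every vertex has positive load. Let $T$ be the set of tight vertices. Let $D$ be the space of all real vectors $y$ supported on $T$ with $y(e)=0$ for all $e\in E$. Since $x$ is a positive extreme point, $\dim D=|T|-|E|$. Thus
$$\sum_{v\in T}|\delta(v)|\le r|E|\le r|T| .$$
If some vertex is not tight, the first inequality is strict. Otherwise $\chi_V-\chi_W\in D$, and the second is strict. So some tight vertex has degree at most $q$, and it lies in a hyperedge $e$ with $x_e\ge1/q$. By (4), Step 1 applies to $e$.

*Step 3: Tight vertices of degree $q$.*

As $x(N[e])=q$ for all $e$, inequality (4) gives $x_e\le1/q$. If $x_e=1/q$, then all vertices of $e$ are tight, and $e$ meets every other hyperedge exactly once. Consequently, tight vertices have degree at least $q$. Call those of degree $q$ *special*. By Step 2, a special vertex exists.

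Let $v$ be special. The $q$ hyperedges through $v$ have value $1/q$. They meet pairwise only in $v$, and they cover $q^2$ further vertices, all of them tight. Let $C_v$ be the set of all vertices other than these $q^2$, so that $v\in C_v$. Every hyperedge contains exactly $q$ of the $q^2$ vertices, and hence exactly one vertex of $C_v$. So the total load of $C_v$ is $q$.

Let $u$ be another special vertex. If $u\in C_v$, then no hyperedge contains both $u$ and another vertex of $C_v$. Thus $C_v\subseteq C_u$, and by symmetry $C_u=C_v$. If $u\notin C_v$, then the hyperedges through $u$ meet $C_v$ in $q$ distinct tight vertices. These carry the whole load of $C_v$. In this case $C_v$ consists of exactly $q$ tight vertices and is disjoint from $C_u$.

*Step 4: The plane.*

Let $C_1,\dots,C_c$ be the distinct sets of the form $C_v$. Each contains at most $q$ tight vertices, so there are at most $cq$ special vertices. Hence $r|E|\ge\sum_{v\in T}|\delta(v)|\ge r|T|-cq$, and therefore
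$$\dim D<c. \tag{5}$$

Suppose that $c=1$, and let $v$ be special, say $v\in V$. The hyperedges through $v$ cover $kq$ tight vertices of $W$. The total load of $W$ is $k\,x(E)=kq$, so these are all of $W$, and $C_v\subseteq V$. Then $k\chi_{V\setminus C_v}-(k-1)\chi_W$ is a nonzero vector in $D$, contradicting (5).

So $c\ge2$. By Step 3, the sets $C_i$ are disjoint and have size $q$, all vertices are tight, and there are $q^2+q=rq$ vertices. The $c$ vectors $r\chi_{C_i}-\chi_T$ lie in $D$. If $c<r$, they are linearly independent, because some vertex lies outside all $C_i$. This contradicts (5), so $c=r$.

The $r-1$ independent vectors $\chi_{C_i}-\chi_{C_r}$ with $i<r$ lie in $D$, which gives $|E|\le rq-(r-1)=q^2$. As $x(E)=q$ and $x_e\le1/q$, we conclude that $|E|=q^2$ and $x\equiv1/q$. Thus any two hyperedges meet exactly once. By counting, any two vertices in different sets $C_i$ lie in exactly one hyperedge. Adding a new point $p$ and the lines $C_i\cup\{p\}$ yields a projective plane of order $q$. □

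Theorem 9 concerns individual instances. It does not exclude that their gaps come arbitrarily close to $q$ when no plane of order $q$ exists.
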